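\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{introtheorem}{Theorem}
\renewcommand{\theintrotheorem}{\Alph{introtheorem}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclarePairedDelimiter\angles{\langle}{\rangle}
\newcommand{\AK}{\mathrm{AK}}
\newcommand{\MS}{\mathrm{MS}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}

\title[A square-root length reduction]{How short can the Akbulut--Kirby presentations be made: a square-root length reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
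We show that the Akbulut--Kirby presentation $\AK(n)$ is Andrews--Curtis equivalent, without stabilization, to an explicit two-generator presentation of length less than $2\sqrt{10(n+1)}+3$. The best bound previously known to us was $n+11$. The new bound is optimal up to an additive constant among all presentations obtained by applying automorphisms and rewriting the second relator modulo the braid relator. We also obtain a square-root reduction for every Miller--Schupp presentation in whose defining word $x$ and $x^{-1}$ alternate.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The Andrews--Curtis conjecture \cite{AC} has become a standard test for search algorithms in mathematics. It asserts that a few elementary moves, the AC-moves, suffice to trivialize any balanced presentation of the trivial group. Searches for such moves are usually guided by the length of the presentation. When a presentation cannot be trivialized, it is therefore natural to ask how short it can be made.

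The best-known potential counterexamples are those of Akbulut and Kirby \cite{AK},
\[
\AK(n)=\angles{x,y\mid xyx=yxy,\ x^n=y^{n+1}},
\]
of length $2n+7$. The case $n=2$ is AC-trivial \cite{Mia}, and the cases $n\geq3$ are open. Starting from a path found by greedy search, Shehper, Medina-Mardones, Fagan, Lewandowski, Gruen, Qiu, Kucharski, Wang and Gukov \cite{S+} proved that $\AK(n)$ is AC-equivalent to
\begin{equation}\label{eq:old}
\angles{x,y\mid xy^{n-1}x=yxy,\ x^{-1}yx=xyx^{-1}y},
\end{equation}
of length $n+11$. Later computational work \cite{F+,Car} has produced further trivializations and equivalences among short presentations, but we know of no improvement on this bound.

We find that \eqref{eq:old} is the first member of a family of reductions whose best member has length of order $\sqrt n$. The following is proved as Theorem~\ref{t:main}.

\begin{introtheorem}\label{t:A}
For all $n\geq2$ and $1\leq q\leq n$, the presentation $\AK(n)$ is AC-equivalent to an explicit two-generator presentation $C(n,q)$ of length
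\[
\Bigl\lceil\frac{n+1}{q}\Bigr\rceil+10q .
\]
For a suitable $q$, this length is less than $2\sqrt{10(n+1)}+3$.
\end{introtheorem}

The presentation $C(n,1)$ is \eqref{eq:old}, and $C(n,2)$ is strictly shorter for every $n\geq21$. Some values are shown below.
\[
\begin{array}{lrrrrr}
\toprule
n & 21 & 50 & 100 & 1000 & 10^6\\
\midrule
\text{length of }\AK(n) & 49 & 107 & 207 & 2007 & 2000007\\
\text{length of \eqref{eq:old}} & 32 & 61 & 111 & 1011 & 1000011\\
\text{length of the best }C(n,q) & 31 & 46 & 64 & 201 & 6325\\
\bottomrule
\end{array}
\]

A lower bound that grows with $n$ and holds throughout the AC-equivalence class of $\AK(n)$ would disprove the conjecture. We prove a matching lower bound on a natural part of this class. Let $\cB(n)$ be the set of presentations reachable from $\AK(n)$ by automorphisms of the free group and by all AC-moves except the one that multiplies the braid relator by the other relator. For $n\geq3$, every member of $\cB(n)$ is AC-equivalent to $\AK(n)$, by a theorem of Panteleev and Ushakov \cite{PU}. The set contains all the $C(n,q)$ and all the reductions of $\AK(n)$ in \cite[\S3.5]{S+}. The next result follows from Theorems~\ref{t:main} and~\ref{t:lower}.

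\begin{introtheorem}\label{t:B}
For every $n\geq2$, the least length $\ell(n)$ of a presentation in $\cB(n)$ satisfies
\[
2\sqrt{10(n+1)}-18\;\leq\;\ell(n)\;<\;2\sqrt{10(n+1)}+3 .
\]
\end{introtheorem}

A second source of potential counterexamples is the series of Miller and Schupp \cite{MS},
\[
\MS(n,w)=\angles{x,y\mid x^{-1}y^nx=y^{n+1},\ x=w},
\]
where $n\geq1$ and $w$ has exponent sum zero on $x$. We call such a word $w$ \emph{alternating} if its letters $x$ and $x^{-1}$ occur alternately. For instance, every $w$ with exactly two letters $x^{\pm1}$ is alternating. The following is Theorem~\ref{t:ms}.

\begin{introtheorem}\label{t:C}
If $w$ is alternating, then $\MS(n,w)$ is AC-equivalent to a two-generator presentation of length at most $2\sqrt{2n(|w|+2)}+3(|w|+2)$.
\end{introtheorem}

Our starting point is the fact, from \cite{S+}, that $\AK(n)$ is AC-equivalent to a presentation with the relation $xy^kx=yxy$, for \emph{any} integer $k$. This relation expresses $y^k$ as a word of five letters, so it can be used to abbreviate the long powers of $y$ in the other relator. Taking $k$ of order $\sqrt n$ balances the two relators. A second five-letter word, equal to $y^{k+2}$ up to a central element, removes the remainder terms and gives the formula in Theorem~\ref{t:A}.

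\subsection*{Outline}
Section~\ref{sec:AC} recalls the moves. Theorems~\ref{t:A} and~\ref{t:C} are proved in Section~\ref{sec:upper}. In Section~\ref{sec:lower} we prove the lower bound, using the action of the modular group on a tree, and discuss what remains open. Section~\ref{sec:stable} records what stable moves add.

\section{Andrews--Curtis conjecture}\label{sec:AC}

The \emph{AC-moves} on a balanced presentation $\angles{x_1,\dots,x_g\mid r_1,\dots,r_g}$ are:
\begin{enumerate}[label=(AC\arabic*)]
\item $r_i\to r_ir_j$, where $j\neq i$;
\item $r_i\to r_i^{-1}$;
\item $r_i\to hr_ih^{-1}$, where $h$ is a generator or the inverse of one.
\end{enumerate}
Presentations joined by a sequence of these moves are \emph{AC-equivalent}. The moves can permute the relators, so their order is immaterial. A relation $u=v$ stands for the relator $uv^{-1}$, and the \emph{length} of a presentation is the sum of the lengths of its relators. We write $F$ for the free group on $x,y$, and $|u|$ and $\|u\|$ for the length and the cyclically reduced length of $u\in F$.

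All our equivalences come from the following supermove. It is a version of the M-transformation of Burns and Macedo\'nska \cite{BM}, and is called an ACM-move in \cite{PU}.

\begin{lemma}[Substitution]\label{l:sub}
Suppose that $r_i'$ is conjugate to $r_i^{\pm1}$ in the group defined by the relators other than $r_i$. Then $r_i$ can be replaced by $r_i'$ using AC-moves.
\end{lemma}

\begin{proof}
In the free group, $r_i'$ is a conjugate of $r_i^{\pm1}$ times a product of conjugates of the $r_j^{\pm1}$ with $j\neq i$. Invert and conjugate $r_i$ as required. For each remaining factor, turn $r_j$ into that factor by (AC2) and (AC3), apply (AC1), and restore $r_j$.
\end{proof}

\section{Length reduction}\label{sec:upper}

\subsection{Length reduction for $\AK(n)$}

Define
\[
z_+=x^{-1}yxyx^{-1},\qquad z_-=x^{-1}y^{-1}xy^{-1}x^{-1}.
\]
Given $1\leq q\leq n$, let $k=\lceil(n+1)/q\rceil-2$, so that $k\geq0$. The integer $q(k+2)-(n+1)$ lies between $0$ and $q-1$. Write
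\begin{equation}\label{eq:digits}
q(k+2)-(n+1)=2i+\varepsilon,\qquad \varepsilon\in\{0,1\},
\end{equation}
and set $u=z_+^{\,i}\,z_-^{\,q-1-i}$.

\begin{theorem}\label{t:main}
For all $n\geq2$ and $1\leq q\leq n$, the presentation $\AK(n)$ is AC-equivalent to
\[
C(n,q)=\angles{x,y\mid xy^kx=yxy,\ \ u\,y^{-\varepsilon}x^{-1}yx\,y^{\varepsilon-1}u^{-1}=xyx^{-1}},
\]
which has length $\lceil(n+1)/q\rceil+10q$. If $q$ is an integer nearest to $\sqrt{(n+1)/10}$, this length is less than $2\sqrt{10(n+1)}+3$.
\end{theorem}

The proof uses two propositions and a lemma. For $k\in\Z$ and $z\in F$, put
\[
M(n,k,z)=\angles{x,y\mid y^k=z,\ x^{-1}y^nx=y^{n+1}},\qquad G_k=\angles{x,y\mid xy^kx=yxy}.
\]
The relation of $G_k$ is a rearrangement of $y^k=z_+$. Thus $M(n,k,z_+)$ is, up to (AC2) and (AC3), the presentation $\MS(n,y^{-k}x^{-1}yxy)$.

\begin{proposition}[Myasnikov, Myasnikov and Shpilrain \cite{MMS}]\label{p:mms}
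The presentation $\AK(n)$ is AC-equivalent to $M(n,1,z_+)$.
\end{proposition}

\begin{proof}
In $G_1$ we have $x^{-1}yx=yxy^{-1}$, so $x^{-1}y^nxy^{-n-1}=y(x^ny^{-n-1})y^{-1}$. Apply Lemma~\ref{l:sub}.
\end{proof}

For $z=z_+$, the next statement is due to Shehper et al.\ \cite[\S3.5]{S+}. We give a different proof, which covers the more general words needed for Theorem~\ref{t:C}.

\begin{proposition}\label{p:twist}
Let $z=x^{-1}z'$, where $z'$ is a word in $y$ and $xyx^{-1}$. For fixed $n$, the presentations $M(n,k,z)$ with $k\in\Z$ are all AC-equivalent.
\end{proposition}

\begin{proof}
The second relation gives $y^nxy^{-n}=xy$. Modulo this relation, conjugation by $y^n$ therefore fixes $y$ and $xyx^{-1}$, and sends $x^{-1}$ to $y^{-1}x^{-1}$. So it sends $z$ to $y^{-1}z$, and the relator $y^kz^{-1}$ to $y^kz^{-1}y$. The latter is a cyclic permutation of $y^{k+1}z^{-1}$, and Lemma~\ref{l:sub} applies.
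\end{proof}

\begin{lemma}\label{l:z}
There is a central element $c\in G_k$ such that $z_+=y^k$ and $z_-=y^{k+2}c^{-1}$ in $G_k$.
\end{lemma}

\begin{proof}
The first equality is the defining relation. In the generators $v=xy^k$ and $y$, this relation reads $v^2=yvy$. Hence $c=v^3$ equals both $(vy)^2$ and $(yv)^2$. It commutes with $v$ and $vy$, so it is central. Substituting $x=vy^{-k}$, we obtain
\[
z_-=y^k(yv)^{-1}\,v\,(vy)^{-1}=y^kc^{-2}\,(yv)\,v\,(vy)=y^{k+2}c^{-1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
By Propositions~\ref{p:mms} and~\ref{p:twist}, $\AK(n)$ is AC-equivalent to $M(n,k,z_+)$. It therefore suffices to show that the second relator of $C(n,q)$ is conjugate in $G_k$ to $x^{-1}y^nxy^{-n-1}$.

By Lemma~\ref{l:z} and \eqref{eq:digits}, $u$ is a central element times the power of $y$ with exponent
\[
ik+(q-1-i)(k+2)=n-k-1+\varepsilon .
\]
The central factors of $u$ and $u^{-1}$ cancel. So the second relator equals
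\[
y^{n-k-1}\,(x^{-1}yx)\,y^{k-n}\,(xy^{-1}x^{-1})
\]
in $G_k$; this is a relator of the presentation called $P(n,k)$ in \cite{S+}. As there, we rearrange the relation of $G_k$ into $x^{-1}yx=y^kxy^{-1}$ and $xy^{-1}x^{-1}=y^{-k}x^{-1}y$. Substituting these gives $y^{n-1}xy^{-n-1}x^{-1}y$, which is a cyclic permutation of $x^{-1}y^nxy^{-n-1}$.

Both $z_+$ and $z_-$ begin and end with $x^{-1}$, so the two relators of $C(n,q)$ are cyclically reduced as written. Their lengths are $k+5$ and $10(q-1)+7$, with sum $\lceil(n+1)/q\rceil+10q$.

Finally, let $q$ be an integer nearest to $q_0=\sqrt{(n+1)/10}$. Since $n\geq2$, we have $1\leq q\leq n$. The length is at most
\[
\frac{n+1}{q}+1-\frac1q+10q=20q_0+\frac{10(q-q_0)^2}{q}+1-\frac1q\leq20q_0+\frac52 ,
\]
and $20q_0=2\sqrt{10(n+1)}$.
\end{proof}

\begin{remark}
The length of $C(n,2)$ is less than $n+11$ exactly when $\lfloor(n+1)/2\rfloor>10$, that is, when $n\geq21$. The first such case is
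\[
C(21,2)=\angles{x,y\mid xy^9x=yxy,\ \ z_-\,x^{-1}yxy^{-1}z_-^{-1}=xyx^{-1}},
\]
of length $14+17=31$.
\end{remark}

\subsection{Length reduction for $\MS(n,w)$}

The same method applies whenever Proposition~\ref{p:twist} does, although Lemma~\ref{l:z} is no longer available.

\begin{theorem}\label{t:ms}
Let $n\geq1$, let $w$ be alternating, and put $h=|w|+2$. Then $\MS(n,w)$ is AC-equivalent to a two-generator presentation of length at most $2\sqrt{2nh}+3h$.
\end{theorem}

\begin{proof}
If $w$ does not involve $x$, or if its first letter of the form $x^{\pm1}$ is $x$, then $w$ is a word in $y$ and $xyx^{-1}$, and we put $z=x^{-1}w$. Otherwise $w=y^ex^{-1}w'$ for some $e$, and we put $z=x^{-1}w'x^{-1}$; here $w'x^{-1}$ is a word in $y$ and $xyx^{-1}$. In both cases $z$ has the form required in Proposition~\ref{p:twist}, $|z|\leq h-1$, and $x^{-1}w$ is conjugate to a power of $y$ times $z$. Hence $\MS(n,w)$ is AC-equivalent to $M(n,k,z)$ for every $k$.

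Let $q=\lceil\sqrt{n/(2h)}\,\rceil$, and choose $k$ by writing $n=qk+r$ with $0\leq r<q$. Modulo the relation $y^k=z$, the word $U=z^qy^r$ equals $y^n$. By Lemma~\ref{l:sub}, $M(n,k,z)$ is AC-equivalent to
\[
\angles{x,y\mid y^k=z,\ x^{-1}Ux=Uy}.
\]
Since $|U|\leq qh-1$, the length is at most
\[
\Bigl(\frac nq+h-1\Bigr)+(2qh+1)\leq2\sqrt{2nh}+3h.\qedhere
\]
\end{proof}

\section{A matching lower bound}\label{sec:lower}

Let $t=xyxy^{-1}x^{-1}y^{-1}$ be the braid relator, so that $G_1=\angles{x,y\mid t}$.

\begin{definition}
The set $\cB(n)$ consists of the presentations $\angles{x,y\mid\varphi(t'),\varphi(s)}$, where $\varphi\in\operatorname{Aut}(F)$, the word $t'$ is conjugate to $t^{\pm1}$ in $F$, and $s$ is any word conjugate to $(x^ny^{-n-1})^{\pm1}$ in $G_1$.
\end{definition}

By the proof of Lemma~\ref{l:sub}, this agrees with the description in the introduction. Panteleev and Ushakov \cite[Proposition~3.7]{PU} proved that $\varphi(\AK(n))$ is AC-equivalent to $\AK(n)$ for all $n\geq3$ and all $\varphi\in\operatorname{Aut}(F)$. Hence so is every member of $\cB(n)$. We do not use this fact in any proof.

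The automorphism $x\mapsto xy^{k-1}$, $y\mapsto y$ sends $t$ to the relator of $G_k$, and sends $x^{-1}y^nxy^{-n-1}$ to a conjugate of itself. The proofs of Proposition~\ref{p:mms} and Theorem~\ref{t:main} therefore show that $C(n,q)\in\cB(n)$. This gives the upper bound in Theorem~\ref{t:B}. The lower bound is the following.

\begin{theorem}\label{t:lower}
Let $n\geq2$, and let $\ell_1$ and $\ell_2$ be the cyclically reduced lengths of the first and second relators of a presentation in $\cB(n)$. Then
\[
(\ell_1+8)(\ell_2+10)\geq10(n+1).
\]
In particular, $\ell_1+\ell_2\geq2\sqrt{10(n+1)}-18$.
\end{theorem}

Informally, the second relator has to wind about $n$ times around each of two cusps of the modular group. One letter can wind at most about $\ell_1$ times, and a long stretch of letters can sustain only a fifth of that rate. We make this precise in three steps.

We use two theorems of Nielsen \cite[\S I.4]{LS}. First, every basis of $F$ is obtained from $(x,y)$ by repeatedly interchanging the entries, inverting an entry, and passing from $(a,b)$ to $(ab,b)$. Second, abelianization induces an isomorphism $\operatorname{Out}(F)\cong\mathrm{GL}_2(\Z)$.

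\subsection{The length of the first relator}

The description of bases in the next proof is classical; see \cite{CMZ}.

\begin{lemma}\label{l:first}
For every $\varphi\in\operatorname{Aut}(F)$, we have $\|\varphi(t)\|\geq\|\varphi^{-1}(x)\|+\|\varphi^{-1}(y)\|$.
\end{lemma}

\begin{proof}
Consider the monoid generated by the automorphisms $(x,y)\mapsto(x,yx)$ and $(x,y)\mapsto(xy,y)$. Its image in $\mathrm{GL}_2(\Z)$ consists of all nonnegative matrices of determinant $1$. The product of the four entries of a matrix in $\mathrm{GL}_2(\Z)$ is nonnegative, so the matrix can be made nonnegative by changing the signs of rows and columns. Hence, up to an inner automorphism,
\[
\varphi=\rho\circ\psi\circ\iota .
\]
Here $\rho$ is a signed permutation of the generators, $\psi$ lies in the monoid, and $\iota$ is either the identity or $(x,y)\mapsto(x,y^{-1})$.

Let $N(\varphi)$ be the sum of the absolute values of the entries of the matrix of $\varphi$. The words $\psi(x)$ and $\psi(y)$ are positive, so
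\[
\|\varphi(x)\|+\|\varphi(y)\|=|\psi(x)|+|\psi(y)|=N(\varphi).
\]
This holds for every automorphism, and $N(\varphi^{-1})=N(\varphi)$. It remains to show that $\|\psi\iota(t)\|\geq N(\varphi)$.

If $\iota$ is not the identity, then $\psi\iota(t)$ has the same exponent sums as $\psi(x)\psi(y)$, which gives the inequality. Suppose that $\iota$ is the identity. Both generators of the monoid fix $yxy^{-1}x^{-1}$, so
\[
\psi(t)=\psi(x)\cdot yxy^{-1}x^{-1}\cdot\psi(y)^{-1}.
\]
The positive words $\psi(x)$ and $\psi(y)$ begin with $x$ and $y$ respectively. So this word is cyclically reduced, of length $N(\varphi)+4$.
\end{proof}

\subsection{Generating pairs of the modular group}

In $\Gamma=\mathrm{PSL}_2(\Z)$, let
\[
R=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad
L=\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad
J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\]
Then $J^2=(JR)^3=1$ and $L=RJR=JR^{-1}J$. The homomorphism $\pi\colon F\to\Gamma$ given by $\pi(x)=L^{-1}$ and $\pi(y)=R$ kills $t$.

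We recall the standard action of $\Gamma$ on the planar trivalent tree $\cT$ dual to the Farey tessellation; see \cite{Ser} for the coding by $L$ and $R$. Edges have length $1$, and $o$ denotes the edge midpoint fixed by $J$. A positive word in $L$ and $R$ traces a geodesic through the images of $o$ under its prefixes. Each letter runs from an edge midpoint to an adjacent one, turning one way for $L$ and the other way for $R$. In particular, the translation length $\lambda$ of a positive word is its number of letters.

Let $H$ be the axis of $R$, oriented in the direction of translation. Its stabilizer is $\angles{R}$, and we call its translates \emph{horocycles}. Each letter $R$ runs along a horocycle in the positive direction, and each letter $L$ runs along one in the negative direction. Two consecutive letters lie on the same horocycle exactly when they are equal.

Two pairs of elements of $\Gamma$ are \emph{equivalent}, written $\approx$, if they are related by simultaneous conjugation, interchange of the entries, and inversion of entries. The next lemma is an analogue of Cohn's tree of Markov pairs \cite{Cohn}.

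\begin{lemma}\label{l:pairs}
For every basis $(a,b)$ of $F$, the pair $(\pi(a),\pi(b))$ is equivalent to a pair $(A,B)$ of one of the following types.
\begin{enumerate}[label=\textup{(\arabic*)},start=0]
\item Each of $A$ and $B$ moves $o$ by at most $2$.
\item $A=R$ and $B=LR^m$, for some $m\geq1$.
\item For some $m\geq1$, both $A$ and $B$ are nonempty products of the words $LR^m$ and $LR^{m+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The \emph{neighbors} of a pair $(A,B)$ are its two \emph{children} $(A,AB)$ and $(AB,B)$, together with $(A,A^{-1}B)$ and $(A^{-1}B,B)$. Equivalent pairs have the same neighbors up to equivalence. Put
\[
X_\mu=(JR^\mu,R),\qquad Y_\mu=(JR^\mu,JR^{\mu+1}).
\]
Consider the list consisting of all $X_\mu$ and $Y_\mu$ with $\mu\geq0$, and all descendants of the $Y_\mu$ with $\mu\geq3$. We check that every neighbor of a listed pair is equivalent to a listed pair.
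\begin{itemize}
\item Up to equivalence, the neighbors of $X_\mu$ are $X_{\mu\pm1}$, $Y_\mu$ and $Y_{\mu-1}$. Moreover $X_{-1}\approx X_1$ and $Y_{-1}\approx Y_0$.
\item Up to equivalence, the neighbors of $Y_\mu$ are its children, $X_\mu$ and $X_{\mu+1}$.
\item The children of $Y_0$ are $(J,R)=X_0$ and $(R,JR)\approx X_1$.
\item The product of the entries of $Y_1$ is $R^{-1}JR$. Conjugating the children of $Y_1$ by $R$ gives $(RJ,J)\approx Y_0$ and $(J,L)\approx X_0$.
\item Conjugating $Y_2$ by $R$ and then by $J$ gives $(R^{-1},R^{-1}L^{-1})\approx(R,LR)\approx X_3$. So $Y_2$ has the same neighbors as $X_3$.
\item Up to equivalence, the neighbors of a descendant are its children, its parent, and the other child of its parent.
\end{itemize}
Since $(\pi(x),\pi(y))\approx(L,R)\approx X_2$, Nielsen's first theorem shows that $(\pi(a),\pi(b))$ is equivalent to a listed pair.

The pairs $X_0,X_1,X_2,Y_0,Y_1$ have type (0). For $\mu\geq3$, conjugation by $R$ sends $JR^\mu$ to $LR^{\mu-2}$. So $X_\mu$ is equivalent to a pair of type (1), while $Y_\mu$ and its descendants are equivalent to pairs of type (2). The remaining pair $Y_2$ is equivalent to $X_3$.
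\end{proof}

\subsection{Winding around a horocycle}

Fix a pair $(A,B)$ of type (1) or (2), and call the words $LR^m$ and $LR^{m+1}$ \emph{blocks}. Set
\[
d=\begin{cases}
5&\text{in type (1)},\\
3&\text{in type (2), if $A$ and $B$ are both single blocks},\\
2&\text{otherwise}.
\end{cases}
\]
In these three cases, $\lambda(A)+\lambda(B)$ is at least $m+2$, $2(m+1)$ and $3(m+1)$ respectively. In each case,
\begin{equation}\label{eq:md}
m\leq\lambda(A)+\lambda(B)-2,\qquad \frac md\leq\frac{\lambda(A)+\lambda(B)-2}{5}.
\end{equation}

\begin{lemma}\label{l:wind}
Let $U_1\cdots U_r$, with $r\geq1$, be a freely reduced word in the symbols $A^{\pm1}$ and $B^{\pm1}$. Let $g_0\in\Gamma$ and $g_i=g_0U_1\cdots U_i$. The nearest-point projections of $g_0o$ and $g_ro$ to any horocycle are at distance at most
\[
m\Bigl(1+\frac{r-1}{d}\Bigr)+2r .
\]
\end{lemma}

\begin{proof}
After changing $g_0$, we may assume that the horocycle is $H$. By \emph{step $i$} we mean the geodesic from $g_{i-1}o$ to $g_io$. It is a translate of the geodesic traced by $A$ or $B$, followed forwards if the step is \emph{positive}, meaning that $U_i\in\{A,B\}$, and backwards otherwise. During a step, the projection to $H$ moves by the signed length of the intersection of the step with $H$. Call the step a \emph{jump} if the run of letters $R$ in one of its blocks lies on $H$.

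The geodesic of a positive word meets $H$ in an interval, which may be empty. If this interval contains no whole letter, its length is at most $1$. Otherwise it consists of a single maximal run of equal letters, with at most half an edge added at each end. In a product of blocks, the runs of $L$ have length $1$ and the runs of $R$ have length $m$ or $m+1$. Hence a positive jump moves the projection forwards by an amount in $[m,m+2]$, and a negative jump moves it backwards by such an amount. Every other step, including a step $R^{\pm1}$ in type (1), moves it by at most $2$.

We claim that \emph{if steps $i<j$ are jumps of the same sign with no jump between them, then $j-i\geq d$.} By reversing the path, we may assume that both are positive.

Consider type (2). The word $U_i\cdots U_j$ cannot be positive, since its geodesic would then have two different runs on $H$. Thus $j-i\geq2$. Suppose that $A$ and $B$ are single blocks and $j=i+2$. The run of letters $R$ in step $i$ lies on $g_iH$, so $g_iH=H$. Step $i+1$ is negative, so it follows backwards a block ending at $g_io$, whose run of letters $R$ also lies on $g_iH$. It is therefore a jump, which is a contradiction. Thus $j-i\geq3$ in this case.

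Consider type (1). Here $g_iH=g_jH=H$, so $V=U_{i+1}\cdots U_j$ lies in $\angles{R}$, and the lower left entry of its matrix is zero. Suppose that $j-i\leq4$, and let $N\geq1$ be the number of symbols $B^{\pm1}$ in $V$. Since $B=RJR^{m+1}$, we can write
\[
V=R^{e_0}JR^{e_1}\cdots JR^{e_N}.
\]
Each inner exponent comes from a subword $B^{\pm1}A^fB^{\pm1}$. If the two signs differ, it equals $f$, which is nonzero. If they agree, it equals $f\pm(m+2)$. For $N=1,2,3$, the lower left entry of $V$ is, up to sign, $1$, $e_1$ and $e_1e_2-1$ respectively.
\begin{itemize}
\item For $N=1$, the entry is nonzero.
\item For $N=2$, we have $|f|\leq2<m+2$, so $e_1\neq0$.
\item For $N=3$, one of the two values of $f$ is zero. The corresponding exponent is $\pm(m+2)$, so $e_1e_2\neq1$.
\item For $N=4$, we have $V=B^4$, whose lower left entry is nonzero.
\end{itemize}
This contradiction proves the claim.

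The numbers of positive and negative jumps differ by at most one more than the number of pairs of successive jumps with equal signs. By the claim, there are at most $(r-1)/d$ such pairs. Summing the displacements of the $r$ steps gives the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{t:lower}}

Let $\angles{x,y\mid\varphi(t'),\varphi(s)}$ belong to $\cB(n)$. Put $a=\varphi^{-1}(x)$ and $b=\varphi^{-1}(y)$, and let $(A,B)$ be a pair given by Lemma~\ref{l:pairs}. Both $\pi(x)$ and $\pi(y)$ move $o$ by $1$, so Lemma~\ref{l:first} gives
\begin{equation}\label{eq:l1}
\lambda(A)+\lambda(B)\leq\|a\|+\|b\|\leq\ell_1 .
\end{equation}
Substituting $(a,b)$ for $(x,y)$ in the word $\varphi(s)$ gives $s$, and $\pi(s)$ is conjugate to $(R^{n+1}L^n)^{\pm1}$. Hence some cyclically reduced word of length $\ell_2$ in the symbols $A^{\pm1},B^{\pm1}$ represents a conjugate $g$ of $R^{n+1}L^n$.

In type (0), we have $2n+1=\lambda(g)\leq2\ell_2$. So $\ell_2\geq n+1$, and the theorem follows because $\ell_1\geq2$. We may therefore assume that the type is (1) or (2).

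The axis of $g$ contains edge midpoints $p_0$, $p_1$ and $p_2=gp_0$, in this order, with the following property. The segment $[p_0,p_1]$ has length $n+1$ and lies on a horocycle $H_1$, while $[p_1,p_2]$ has length $n$ and lies on a horocycle $H_2$. Repeating our word periodically and joining successive images of $o$ by geodesics, we obtain a path $\gamma\colon\R\to\cT$. It is geodesic between consecutive integers and satisfies $\gamma(\tau+\ell_2)=g\gamma(\tau)$.

Each $p_j$ cuts $\cT$ into two halves, one behind it and one ahead of it with respect to the direction of $g$. The path $\gamma$ is behind $p_j$ at all sufficiently negative times and ahead of it at all sufficiently positive times. Let $\tau_j$ be the first time at which $\gamma$ reaches $p_j$. Then
\[
\tau_0<\tau_1<\tau_2=\tau_0+\ell_2 .
\]
The point $\gamma(\lfloor\tau_j\rfloor)$ is at or behind $p_j$. Since a step does not backtrack, $\gamma(\lceil\tau_j\rceil)$ is at or ahead of $p_j$. Consequently, the projections of $\gamma(\lfloor\tau_0\rfloor)$ and $\gamma(\lceil\tau_1\rceil)$ to $H_1$ are at least $n+1$ apart. Likewise, the projections of $\gamma(\lfloor\tau_1\rfloor)$ and $\gamma(\lceil\tau_2\rceil)$ to $H_2$ are at least $n$ apart.

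The two corresponding subwords are nonempty and freely reduced, and their lengths add up to at most $\ell_2+2$. Applying Lemma~\ref{l:wind} to both, and then using \eqref{eq:md} and \eqref{eq:l1}, we get
\[
2n+1\leq2m+\frac md\,\ell_2+2(\ell_2+2)\leq2\ell_1+\frac{(\ell_1+8)\,\ell_2}{5}.
\]
This rearranges to $(\ell_1+8)(\ell_2+10)\geq10n+85$. The bound on $\ell_1+\ell_2$ follows from the inequality of arithmetic and geometric means. \qed

\subsection{Limitations and extensions}

Our results do not decide whether $\AK(n)$ is AC-trivial for any $n\geq3$. They do not improve the known lengths for $n\leq20$, and in particular they shorten neither $\AK(3)$ nor $\AK(4)$.

Theorem~\ref{t:lower} concerns only $\cB(n)$. It says that a reduction below $2\sqrt{10(n+1)}-18$ has to leave this set: no combination of automorphisms with rewriting modulo the braid relator can achieve one. We do not know whether $\AK(n)$ is AC-equivalent to a presentation of length $o(\sqrt n)$.

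\section{Stable Andrews--Curtis conjecture}\label{sec:stable}

Stable AC-equivalence also allows a new generator to be added together with a relator equal to it, or such a pair to be removed. Naming intermediate powers of $y$ by new generators is a familiar way to shorten $y^n$. With $g$ generators in all, that device alone gives length $O(gn^{1/(g-1)})$ for $\AK(n)$. Since $z_+$ names a power of $y$ without using a generator, the exponent improves for every fixed $g$.

\begin{proposition}
For all $n\geq2$ and $g\geq2$, the presentation $\AK(n)$ is stably AC-equivalent to a $g$-generator presentation of length less than $(3g+11)\lceil(n+1)^{1/g}\rceil$.
\end{proposition}

\begin{proof}
Let $k=\lceil(n+1)^{1/g}\rceil$, and write $n=\sum_{i=0}^{g-1}d_ik^i$ with $0\leq d_i<k$. Start from $M(n,k,z_+)$, and put $u_0=y$ and $u_1=z_+$. For $i=2,\dots,g-1$ in turn, add a generator $u_i$ with relator $u_i$. The earlier relators kill the earlier generators, so Lemma~\ref{l:sub} lets us replace the new relator by $u_i^{-1}u_{i-1}^k$.

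Modulo $y^k=z_+$ and the new relators, the word $U=u_0^{d_0}\cdots u_{g-1}^{d_{g-1}}$ equals $y^n$. So we may replace the relation $x^{-1}y^nx=y^{n+1}$ by $x^{-1}Ux=Uy$. As $|U|\leq(g+4)(k-1)$, the total length is at most
\[
(k+5)+\bigl((g-2)(k+1)+4k\bigr)+\bigl(2(g+4)(k-1)+3\bigr)=(3g+11)k-g-2.\qedhere
\]
\end{proof}

\end{document}
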